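# Covariate Balancing at All Treatment Scales: Optimal and Adaptive Uniform Rates for Continuous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the average dose–response function (ADRF) requires removing confounding at every treatment level. The CBSupIPM method does this by minimizing a supremum of integral probability metrics (IPMs). With $d_X$ covariates, it reaches the unconfounded uniform rate, up to logarithms, when the response surface has smoothness $\alpha\ge(d_X+3)/2$ and the ideal balancing score has smoothness $\beta\ge2(d_X+1)$. We keep its single-neuron discriminators and take the supremum over treatment intervals of all lengths. We prove that one vector of bounded nonnegative weights balances all these intervals at once, with an exponent larger than the square-root exponent of the ideal weights. The weighted Nadaraya–Watson estimator then needs no smoothness of the score. It attains the exact unconfounded rate as soon as $\alpha>d/2$, where $d\le d_X$ is the intrinsic dimension of the covariates, without knowledge of $d$ or of the smoothness. Below this threshold, the same weights with a suitable bandwidth attain the minimax exponent. These statements hold for ReLU discriminators when $d\ge3$ and for sigmoid discriminators in every dimension.

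## 1 Introduction

Units that receive different doses in an observational study usually differ in their covariates. Balancing methods correct for this with weights computed before the outcomes are examined.

Anonymous (2027) proposed CBSupIPM, which fits a neural-network score so that the weighted covariate distribution near each treatment level is close to the marginal one. For a network of depth $L_n$ and width $H_n$, Theorem 4.1 of that paper bounds the uniform error on a trimmed region, up to logarithms, by

$$
\Big\{h^2+(nh)^{-1/2}+H_n^{-\beta/(d_X+1)}\Big\}^{q_\alpha}+\sqrt{\frac{hL_nH_n^2}{n}},\qquad q_\alpha=\min\Big\{1,\frac{2\alpha}{d_X+3}\Big\}. \tag{1}
$$

This bound requires a smooth score. Its exponent results from an imbalance of order $(nh)^{-1/2}$, which is what the ideal weights leave. It also uses one bandwidth $h$ both to remove confounding and to smooth the outcomes.

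We address these points with a multiscale version of the objective. Our contributions are the following. First, we show that a single weight vector has ReLU imbalance $(n|J|)^{-1/2-3/(2d)}$, up to logarithms, on all dyadic treatment intervals $J$ simultaneously, for $d\ge3$. The only condition on treatment assignment is overlap. Second, we prove a uniform bound in which $2\alpha/(d_X+3)$ becomes $2\alpha/d$ and both network terms of (1) disappear. The bound holds for all bandwidths at once and without trimming, and it allows the ADRF to be smoother than the response surface. Third, we obtain an estimator that adapts to the unknown smoothness and dimension. Finally, we show that no estimator has a better exponent under our assumptions.

## 2 Preliminaries

### 2.1 Notation and assumptions

The data are $n$ independent copies of $(\boldsymbol X,T,Y)$, with $Y=Y^T$. The covariates lie in a subset $\mathcal X$ of the unit ball of $\mathbb R^{d_X}$. If they were first mapped into the ball, as in Anonymous (2027), then $\boldsymbol X$ denotes the mapped covariates. For $t\in[0,1]$, put $f^*(\boldsymbol x,t)=\mathbb E[Y^t\mid \boldsymbol X=\boldsymbol x]$ and $\mu(t)=\mathbb E[Y^t]$.

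We write $\widehat{\mathbb P}_{\boldsymbol X}$ for the empirical covariate law, $|E|$ for Lebesgue measure, and $\nu(g)=\int g\,d\nu$. The Hölder norm $\|\cdot\|_{C^\alpha}$ involves derivatives up to order $\lceil\alpha\rceil-1$. Constants $c,C$ depend only on the fixed parameters of the assumptions and the method.

**Assumption 2.1 (Unconfoundedness and overlap).** We have $Y^t\perp\!\!\!\perp T\mid\boldsymbol X$ for each $t$, and $f^*(\boldsymbol X,T)=\mathbb E[Y\mid\boldsymbol X,T]$. For some $\kappa\in(0,1]$ and all Borel $E\subset[0,1]$, we have $\mathbb P(T\in E\mid\boldsymbol X)\ge\kappa|E|$.

The treatment law may be discontinuous in both arguments and may have atoms. A bounded ideal score and a treatment density bounded below imply this overlap condition.

**Assumption 2.2 (Covariate dimension).** For some integer $1\le d\le d_X$, any $r\ge1$ closed half-spaces divide $\mathcal X$ into at most $C_{\mathcal X}r^d$ nonempty cells.

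With $d=d_X$ this is no restriction. It also holds if all but $d$ covariates take finitely many values. More generally, it holds if $\mathcal X$ lies in a real algebraic set of dimension $d$ (Basu et al., 1996).

**Assumption 2.3 (Response surface and noise).** Each $f^*(\cdot,t)$ extends to $\mathbb R^{d_X}$ with $C^\alpha$ norm at most $L$. Each $f^*(\boldsymbol x,\cdot)$ has $C^\gamma[0,1]$ norm at most $L$, and $\|\mu\|_{C^s[0,1]}\le L$ for some $s\ge\gamma>0$. Given $(\boldsymbol X,T)$, the error $\varepsilon=Y-f^*(\boldsymbol X,T)$ is $\sigma$-sub-Gaussian.

The value $s=\gamma$ is always valid. The term $h^2$ in (1) corresponds to $s=\gamma=2$.

### 2.2 Weighted Nadaraya–Watson ADRF estimator

Given weights $\widehat w_i$, define

$$
\widehat\mu_h(t)=\frac{\sum_i\widehat w_iK_{t,h}(T_i)Y_i}{\sum_i\widehat w_iK_{t,h}(T_i)}. \tag{2}
$$

The kernel $K_{t,h}$ vanishes outside $I_{t,h}=[t-h,t+h]\cap[0,1]$. Its supremum norm plus its total variation is at most $C_K/h$. For some fixed $\bar s\ge s$, it satisfies

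$$
\int K_{t,h}(u)(u-t)^j\,du=\mathbf 1\{j=0\}\qquad\text{for integers }0\le j<\bar s.
$$

For $\bar s=2$ and $t\in[h,1-h]$, the usual box and Epanechnikov kernels qualify. For other $t$ or $\bar s$, one can use the polynomial on $I_{t,h}$ determined by these moment equations.

### 2.3 Review of related methods

Huling et al. (2024) obtain a pointwise rate for weights that minimize a distance covariance criterion. Sengupta & Imai (2026) balance finitely many basis functions within treatment bins of one size. For binary treatments, Kong et al. (2023) study IPM balancing. Park et al. (2025) introduce the ReLU IPM, with capped weights, and prove the comparison with the Hölder IPM that has exponent $q_\alpha$.

Bonvini & Kennedy (2022) obtain fast ADRF rates by exploiting smoothness of the treatment density. Kim & Wang (2026) avoid treatment models by using outcome regression, assuming that $f^*$ lies in a reproducing kernel Hilbert space with bounded kernel. A ball in such a space has Rademacher complexity $O(n^{-1/2})$, so it can contain the $(\alpha,\gamma)$-Hölder ball on a $d$-dimensional cube only if $d/\alpha+1/\gamma\le2$. Our results extend past this range and use outcome-free weights.

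Thinning, moving or reweighting random points is known to improve on the Monte Carlo rate for boxes and for kernel classes (Dwivedi et al., 2019; Smirnov & Vershynin, 2026; Neumayer et al., 2026). Our balance exponents are those of half-space discrepancy and zonoid approximation, where the points can be chosen (Matoušek, 1995, 1996; Siegel, 2023). Here the points come from an unknown confounded assignment, and the same weights must serve every treatment scale.

## 3 Covariate Balancing using a Multiscale Supremum of IPMs

### 3.1 Multiscale SupIPM risk and bias control

Let $\mathcal F$ be a class of functions bounded by $2$ whose convex hull contains the constant $1$. Write $\|\nu\|_{\mathcal F}=\sup_{g\in\mathcal F}|\nu(g)|$. Let $\mathcal J_n$ consist of the dyadic subintervals of $[0,1]$ of length at least $1/n$, with endpoints assigned so that each level partitions $[0,1]$. For $\tau\in[1/2,1]$, define

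$$
\widehat{\mathcal R}_\tau(w)=\max_{J\in\mathcal J_n}\,(n|J|)^\tau\,\Big\|\frac1{|J|}\sum_{i:T_i\in J}w_i\delta_{\boldsymbol X_i}-\widehat{\mathbb P}_{\boldsymbol X}\Big\|_{\mathcal F}. \tag{3}
$$

A small risk means that the weighted sample resembles a trial with a uniformly assigned dose.

For $\theta\in(0,1)$, let $[q]_\theta$ be the smallest constant such that

$$
|\nu(q)|\le[q]_\theta\,\|\nu\|_{\mathcal F}^{\theta}\,\|\nu\|_{\rm TV}^{1-\theta}
$$

for all finitely supported signed measures $\nu$ on $\mathcal X$. Note that $[1]_\theta\le1$ and $\sup_{\mathcal X}|q|\le2[q]_\theta$.

**Proposition 3.1.** *Let $w\ge0$ satisfy $\widehat{\mathcal R}_\tau(w)\le\Lambda$, where $\Lambda\ge1$. Suppose that $[f(\cdot,u)]_\theta\le1$ and $\|f(\boldsymbol x,\cdot)\|_{C^\gamma}\le1$ for all $u$ and $\boldsymbol x$. Then, for all $t\in[0,1]$ and $\Lambda^2/n\le h\le1/2$,*

$$
\Big|\sum_iw_iK_{t,h}(T_i)f(\boldsymbol X_i,T_i)-\int K_{t,h}(u)\,\widehat{\mathbb P}_{\boldsymbol X}\big(f(\cdot,u)\big)\,du\Big|\le C\min_{1/n\le b\le h}\big\{b^\gamma+\Lambda(nb)^{-\theta\tau}\big\}.
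$$

The proof is in Appendix A.1. The scale $b$ appears only in the analysis, so the weights benefit from the best scale without having to find it.

### 3.2 ReLU and sigmoid discriminators

For $k\in\{0,1\}$, let

$$
\mathcal F_k=\big\{\ell^k\,\mathbf 1\{\ell\ge0\}:\ \ell(\boldsymbol x)=\omega^\top\boldsymbol x+\omega_0,\ \|\omega\|_2=1,\ |\omega_0|\le1\big\},
$$

with $\ell^0=1$. The class $\mathcal F_1$ is the ReLU class used by CBSupIPM. The class $\mathcal F_0$ gives the same IPM as sigmoid neurons with unrestricted parameters, because sigmoids are mixtures of thresholds and thresholds are pointwise limits of sigmoids. Averaging the two neurons with parameters $(\pm\omega,1)$ gives the constant $1$.

From now on $\mathcal F=\mathcal F_k$. Put

$$
\tau_d=\min\Big\{1,\frac{d+2k+1}{2d}\Big\},\qquad \bar d=\max\Big\{d,\frac{d+2k+1}{2}\Big\}.
$$

Thus $\bar d=d$, except for ReLU with $d\le2$.

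**Lemma 3.2.** *Under Assumption 2.2, if $\theta=2\alpha/(d+2k+1)<1$, then $[q]_\theta\le C\|q\|_{C^\alpha(\mathbb R^{d_X})}$.*

For $k=1$ and $d=d_X$, this is the comparison inequality of Park et al. (2025). Appendix A.2 proves the general case.

### 3.3 Computation of the weights

Fix $B\ge12/\kappa$. For $j=1,\dots,d_X$, solve the convex problem

$$
\widehat w^{(j)}\in\operatorname*{argmin}_{w\in[0,B/n]^n}\widehat{\mathcal R}_{\tau_j}(w),
$$

breaking ties by least Euclidean norm. Let $\widehat d$ be the smallest $j$ for which the minimum is at most $(\log n)^{j+4}$, or $d_X$ if there is none. Set $\widehat w=\widehat w^{(\widehat d)}$. This construction uses no outcomes, bandwidth or smoothness index.

## 4 Uniform Convergence of the Multiscale Estimator

We first show that all treatment scales can be balanced together.

**Theorem 4.1 (Simultaneous balance).** *Under Assumptions 2.1 and 2.2, for $n\ge3$ and conditionally on any covariate values, with probability at least $1-n^{-2}$,*

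$$
\min_{w\in[0,B/n]^n}\widehat{\mathcal R}_{\tau_d}(w)\le C(\log n)^{d+3}.
$$

Since $\tau_d>1/2$, this cannot be proved by comparison with the ideal weights. Appendices A.3 and A.4 give a duality argument instead.

For the main theorem, take $0<\alpha<(d+2k+1)/2$. A smoother surface satisfies Assumption 2.3 for every such $\alpha$. Define

$$
\rho=\Big(\frac{\bar d}{\alpha}+\frac1\gamma\Big)^{-1},\qquad v(h)=\sqrt{\frac{\log n}{nh}},\qquad \Lambda_n=(\log n)^{d+4},\qquad h_{\min}=\frac{e^{\sqrt{\log n}}}{n},
$$

and let $C_1=40C_K\sigma\sqrt B$.

**Theorem 4.2 (Uniform convergence without score smoothness).** *Under Assumptions 2.1–2.3, for all sufficiently large $n$, the following holds with probability at least $1-4n^{-2}$. For all $h\in[h_{\min},1/2]$ simultaneously,*

$$
\|\widehat\mu_h-\mu\|_{L_\infty[0,1]}\le C_1v(h)+C\Big\{h^s+v(1)+\Lambda_n(nh)^{-\alpha/\bar d}+\Lambda_nn^{-\rho}\Big\}. \tag{4}
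$$

Because (4) is uniform in $h$, we can select the bandwidth by Lepski's method (Lepski et al., 1997). Among the dyadic numbers in $[h_{\min},1/2]$, let $\widehat h$ be the largest $h$ such that

$$
\|\widehat\mu_h-\widehat\mu_{h'}\|_\infty\le2(C_1+2)\,v(h')\qquad\text{for all dyadic }h'\in[h_{\min},h].
$$

**Corollary 4.3 (Rates and adaptation).** *On the event of Theorem 4.2,*

$$
\|\widehat\mu_h-\mu\|_\infty\le C\Big\{\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}+\Lambda_nn^{-\rho}\Big\} \tag{5}
$$

*in each of the following cases:*

1. *$h=\max\{(\log n/n)^{1/(2s+1)},\,n^{-\rho/\gamma}\}$;*
2. *$h=\widehat h$ and $\alpha>\bar d/2$.*

*In particular, $\widehat\mu_{\widehat h}$, which does not use $(\alpha,\gamma,s,d,L)$, attains the unconfounded rate $(\log n/n)^{s/(2s+1)}$ whenever*

$$
\frac{\bar d}{\alpha}+\frac1\gamma<2+\frac1s. \tag{6}
$$

Appendix A.5 proves the theorem and the corollary.

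**Remark (comparison with CBSupIPM).** Let $s=\gamma=2$. Since $n^{-\rho}\le h^2+(nh)^{-\alpha/\bar d}$, bound (4) is, up to logarithms,

$$
h^2+(nh)^{-1/2}+(nh)^{-\alpha/\bar d}.
$$

After tuning, this is polynomially smaller than (1) for every $\alpha<(d_X+3)/2$, however smooth the score is. For ReLU with $d\ge3$, the two results compare as follows.

| | Anonymous (2027) | This paper |
|---|---|---|
| Surface smoothness for rate $n^{-2/5}$ | $\alpha\ge(d_X+3)/2$ | $\alpha>d/2$ |
| Score smoothness for that rate | $\beta\ge2(d_X+1)$ | none |
| Logarithmic factor in that rate | unspecified | optimal, $(\log n)^{2/5}$ |
| Rate exponent when $\alpha<d/2$ | $4\alpha/\{5(d_X+3)\}$ | $2\alpha/(\alpha+2d)$ |

With five continuous covariates, the requirement $\alpha\ge4$, $\beta\ge12$ becomes $\alpha>2.5$. For Lipschitz surfaces in that dimension, the rate improves from $n^{-1/10}$ to $n^{-2/11}$.

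Condition (6) also covers surfaces that are not differentiable in the dose. For example, $d=3$, $\alpha=2.5$, $\gamma=0.8$ and $s=2$ give $(\log n/n)^{2/5}$. All our bounds apply to the maximum ADRF value as well, since $|\sup\widehat\mu_h-\sup\mu|\le\|\widehat\mu_h-\mu\|_\infty$.

The first term of (5) is the minimax uniform rate for univariate regression over a $C^s$ ball (Stone, 1982), so it is unavoidable. The second term is needed even when the ADRF is known to be constant.

**Theorem 4.4 (Sharpness).** *Let $\mathcal X$ be a $d$-dimensional unit ball. Let $\mathcal P$ consist of the laws that satisfy Assumptions 2.1 and 2.3 with $\kappa=1/2$ and $\sigma=1$, and whose ADRF is constant. For every $\rho'>(d/\alpha+1/\gamma)^{-1}$,*

$$
\liminf_{n\to\infty}\ \inf_{\widetilde\mu}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb P\big(\|\widetilde\mu-\mu\|_\infty\ge n^{-\rho'}\big)\ge\frac12,
$$

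*where the infimum is over all estimators.*

The proof is in Appendix A.6. When $\bar d=d$, the exponent in (5) is therefore minimax, and no estimator attains the unconfounded rate if the inequality in (6) is strictly reversed.

## 5 Discussion

**Contribution.** A supremum over treatment intervals gives one outcome-free weight vector that works for every bandwidth and smoothness level. It removes the score assumption from the CBSupIPM theorem and lowers the smoothness threshold to $d/2$. Single-neuron discriminators are enough for this.

**Limitation.** Our results concern objective (3), and we make no claim about minimizers of the original network objective. The logarithms in the term $\Lambda_nn^{-\rho}$ are not optimized, and we report no experiments. Optimality is not established for ReLU with $d\le2$, or for the confounding term when $s>\gamma$ and the surface is smoother than $(d+2k+1)/2$. For $\alpha\le\bar d/2$, the optimal bandwidth uses the smoothness indices and $d$. The cap $B$ requires a lower bound on overlap. Finally, when the surface is rough and the treatment density is smooth, methods that exploit the latter may be faster.

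## A Proofs

### A.1 Proof of Proposition 3.1

Put $a=\theta\tau<1$. For an interval $I\subset[0,1]$, let

$$
w(I)=\sum_{T_i\in I}w_i,\qquad \nu_I=\sum_{T_i\in I}w_i\delta_{\boldsymbol X_i}-|I|\,\widehat{\mathbb P}_{\boldsymbol X}.
$$

**Mass.** For $J\in\mathcal J_n$, we have $\|\nu_J\|_{\mathcal F}\le\Lambda|J|(n|J|)^{-\tau}$. Testing against the constant $1$ gives $w(J)\le2\Lambda|J|$. It also gives $w(J)\le2|J|$ when $n|J|\ge\Lambda^2$. Three dyadic intervals with length in $[h,2h)$ suffice to cover $I_{t,h}$, so

$$
w(I_{t,h})\le12h. \tag{7}
$$

**Arbitrary intervals.** Let $[q]_\theta\le1$. Since $\|\nu_J\|_{\rm TV}\le3\Lambda|J|$, we have $|\nu_J(q)|\le3\Lambda|J|(n|J|)^{-a}$.

Any interval $I$ is a disjoint union of at most two members of $\mathcal J_n$ of each length and at most two remnants. Each remnant lies in a member of length less than $2/n$ and contributes at most $C\Lambda/n$. Summing the geometric series gives

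$$
|\nu_I(q)|\le C\Lambda\, b\,(nb)^{-a}\qquad\text{if }|I|\le b\text{ and }b\ge1/n. \tag{8}
$$

**Multipliers.** Suppose that a function $\varphi$ on $I$ has supremum norm plus total variation at most $V$. It is then the difference of two monotone functions with values in $[0,V]$. Each of these is an integral of indicators of subintervals. Hence, for any finite signed measure $\lambda$ on $I$,

$$
\Big|\int_I\varphi\,d\lambda\Big|\le2V\sup_{I'\subset I}|\lambda(I')|, \tag{9}
$$

where $I'$ ranges over intervals.

**Interpolation in the dose.** Divide $I_{t,h}$ into at most $3h/b$ intervals of length at most $b$. On each, Lagrange interpolation at $\lceil\gamma\rceil$ equally spaced nodes gives

$$
f(\boldsymbol x,u)=\sum_j\varphi_j(u)f(\boldsymbol x,u_j)+O(b^\gamma).
$$

By (7), the remainders contribute $O(b^\gamma)$ in total. Each $K_{t,h}\varphi_j$ has supremum norm plus variation at most $C/h$. Apply (9) with $\lambda(I')=\nu_{I'}(f(\cdot,u_j))$, and then (8). The main terms contribute at most

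$$
C\,\frac hb\cdot\frac1h\cdot\Lambda b(nb)^{-a}=C\Lambda(nb)^{-a}.\qquad\square
$$

### A.2 Proof of Lemma 3.2

The first step is the dual form of an embedding of Mao et al. (2024). For $\varphi\in H^{k+1}(\mathbb R)$ and $z\in[-1,1]$, Taylor's formula reads

$$
\varphi(z)=\sum_{j=0}^k\varphi^{(j)}(-1)(z+1)^j+\int_{-1}^1\varphi^{(k+1)}(y)(z-y)^k\mathbf 1\{z\ge y\}\,dy.
$$

Thus $|\int\varphi(\omega^\top\boldsymbol x)\,d\nu|\le C\|\varphi\|_{H^{k+1}}\|\nu\|_{\mathcal F}$ for every unit vector $\omega$. By Sobolev duality, the Fourier transform of $\nu$ satisfies

$$
\int_{\mathbb R}|\widehat\nu(r\omega)|^2(1+r^2)^{-k-1}\,dr\le C\|\nu\|_{\mathcal F}^2.
$$

Integrating over $\omega$ in polar coordinates gives

$$
\|\nu\|_{H^{-p}(\mathbb R^{d_X})}\le C\|\nu\|_{\mathcal F},\qquad p=k+\frac{d_X+1}2.
$$

Now let $\|q\|_{C^\alpha}\le1$. Expand $q$ in a compactly supported orthonormal wavelet basis of regularity greater than $p$. We use three standard facts (Meyer, 1992):

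- The coefficients at level $j\ge0$ satisfy $|q_{jz}|\le C2^{-j(\alpha+d_X/2)}$.
- Truncation at level $m$ has uniform error at most $C2^{-m\alpha}$.
- A finite expansion has squared $H^p$ norm at most $C\sum4^{jp}q_{jz}^2$.

Apply Assumption 2.2 to the $O(2^j)$ half-spaces that define a grid of side $2^{-j}$. It shows that at most $C2^{jd}$ wavelets at level $j$ have support meeting $\mathcal X$. Let $q_m$ retain only these terms, for $j\le m$. Then

$$
\sup_{\mathcal X}|q-q_m|\le C2^{-m\alpha},\qquad \|q_m\|_{H^p}^2\le C\sum_{j\le m}2^{j(d+2k+1-2\alpha)}.
$$

Since $\alpha/\theta=(d+2k+1)/2>\alpha$, it follows that

$$
|\nu(q)|\le C2^{-m\alpha}\big\{\|\nu\|_{\rm TV}+2^{m\alpha/\theta}\|\nu\|_{\mathcal F}\big\}.
$$

Choose $m\ge0$ with $2^{m\alpha/\theta}\asymp2\|\nu\|_{\rm TV}/\|\nu\|_{\mathcal F}$, a ratio that is at least $1$. If $\|\nu\|_{\mathcal F}=0$, let $m\to\infty$. $\square$

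### A.3 A covering bound

Let $\mathcal V$ be the convex hull of $\mathcal F\cup-\mathcal F$. The next proof splits a mixture of neurons into a local polynomial and a small remainder, an idea used by Matoušek (1996) and Siegel (2023).

**Lemma A.1.** *Fix $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathcal X$ and $\eta\in[1/n,1]$. The vectors $(g(\boldsymbol x_i))_{i\le n}$, $g\in\mathcal V$, have an $\eta$-cover in the maximum norm with log-cardinality at most $C\eta^{-1/\tau_d}(\log n)^{d+1}$.*

*Proof.* Write $g=\mathbb E[\zeta\,\ell^k\mathbf 1\{\ell\ge0\}]$ for a random pair $(\zeta,\ell)$ with $\zeta=\pm1$. Put $\epsilon=\eta^{2/(d+2k+1)}$.

Draw $r=\lceil3\epsilon^{-1}\log n\rceil$ independent copies of the half-space $\{\ell\ge0\}$. If one copy separates a pair of data points with probability greater than $\epsilon$, then all $r$ copies miss that pair with probability at most $n^{-3}$. We can therefore fix a draw that separates every such pair.

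Add a fixed grid of $O(1/\epsilon)$ half-spaces so that every cell has diameter at most $\epsilon$. By Assumption 2.2, at most $Cr^d$ cells contain data. For a data point $\boldsymbol x$, let $\boldsymbol x'$ be the first data point in its cell. Then $g(\boldsymbol x)=P(\boldsymbol x)+\mathbb E\,\xi(\boldsymbol x)$, where

$$
P(\boldsymbol x)=\mathbb E\big[\zeta\ell(\boldsymbol x)^k\mathbf 1\{\ell(\boldsymbol x')\ge0\}\big],\qquad
\xi(\boldsymbol x)=\zeta\ell(\boldsymbol x)^k\big(\mathbf 1\{\ell(\boldsymbol x)\ge0\}-\mathbf 1\{\ell(\boldsymbol x')\ge0\}\big).
$$

On each cell, $P$ is affine with coefficients in $[-1,1]$. Also $|\xi(\boldsymbol x)|\le\epsilon^k$ and $\mathbb P(\xi(\boldsymbol x)\ne0)\le\epsilon$.

Average $\xi$ over $r'=\lceil C\epsilon^{-d}\log n\rceil$ new copies of $(\zeta,\ell)$. By Bernstein's inequality, the error at a given data point exceeds $\eta/2$ with probability at most

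$$
2\exp\Big(-\frac{c\,r'\eta^2}{\epsilon^{2k+1}+\epsilon^k\eta}\Big)\le2e^{-cr'\epsilon^d}<\frac1n.
$$

So some draw is accurate to $\eta/2$ at all data points. Round the coefficients of $P$ and of the factors $\ell^k$ to multiples of $\eta/\{4(d_X+1)\}$, leaving the indicators unchanged. This adds an error of at most $\eta/2$.

The resulting vector is determined by $r'$ signs, $O(r^d+r')$ rounded coefficients, and the traces of $r+r'$ half-spaces on the data. There are at most $(n+1)^{d_X+1}$ possible traces. The logarithm of the number of such vectors is therefore at most

$$
C(r^d+r')\log n\le C\epsilon^{-d}(\log n)^{d+1}.
$$

Finally, $\epsilon^{-d}\le\eta^{-1/\tau_d}$. $\square$

### A.4 Proof of Theorem 4.1

Condition on the covariates, and view functions of $\boldsymbol X_i$ as functions of $i$. Let $Q$ be the uniform probability measure on $\{1,\dots,n\}\times[0,1]$. Put $\tau=\tau_d$ and $\lambda_J=|J|(n|J|)^{-\tau}$.

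**Step 1: duality.** Let $\mathcal H$ be the convex set of functions

$$
F(i,t)=\sum_{J\in\mathcal J_n}c_J\mathbf 1_J(t)g_J(i),\qquad g_J\in\mathcal V,\quad c_J\ge0,\quad\sum_Jc_J\lambda_J\le1.
$$

Then $\widehat{\mathcal R}_\tau(w)=\sup_{F\in\mathcal H}\{Q(F)-\sum_iw_iF(i,T_i)\}$. This expression is affine in each argument, and the weight set is compact and convex. The minimax theorem gives

$$
\min_w\widehat{\mathcal R}_\tau(w)=\sup_{F\in\mathcal H}\Big\{Q(F)-\frac Bn\sum_iF_+(i,T_i)\Big\}. \tag{10}
$$

**Step 2: one event for all scales.** We use a union bound weighted by description length, as in Blumer et al. (1987). For integers $0\le l\le\log_2n$, let $\mathcal C_l$ be the cover from Lemma A.1 with $\eta=2^{-l}$. Choose $H=C(\log n)^{d+1}\ge1$ so large that

$$
e^{-H}+\sum_l\#\mathcal C_l\,e^{-H2^{l/\tau}}\le n^{-4}.
$$

A *code* assigns one of three options to each $J\in\mathcal J_n$:

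- omit $J$, at cost $0$;
- delete $J$, at cost $H$;
- retain $J$ with a level $l_J$ and a vector $\widetilde g_J\in\mathcal C_{l_J}$, at cost $H2^{l_J/\tau}$.

The cost of a code is the sum of these costs. With $E$ the union of its deleted intervals, the code defines the set

$$
S=\Big\{(i,t):\ t\notin E,\ \sum_{J\text{ retained}}2^{l_J}\mathbf 1_J(t)\widetilde g_J(i)>2m\Big\}.
$$

Here $m\le C\log n$ is a fixed power of two that is at least the number of dyadic levels.

Let $N(S)=\#\{i:(i,T_i)\in S\}$. Independence and overlap give $\mathbb E\,e^{-N(S)}\le e^{-\kappa nQ(S)/2}$. By Markov's inequality, the bound

$$
Q(S)\le\frac2{\kappa n}\{N(S)+\text{cost}\} \tag{11}
$$

fails with probability at most $e^{-\text{cost}}$. The code that omits every interval has $S=\emptyset$ and always satisfies (11). Since $\#\mathcal J_n\le2n$, the other failure probabilities sum to at most $(1+n^{-4})^{2n}-1\le n^{-2}$. From now on, assume that (11) holds for every code.

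**Step 3: coding a level set.** Fix $F\in\mathcal H$ and discard its terms with $c_J=0$. Round each remaining $c_J$ up to a power of two and shrink $g_J$ accordingly. This leaves $F$ unchanged, with $\sum_Jc_J\lambda_J\le2$.

For $u\in2^{\mathbb Z}$, define the integers $l_J$ by $2^{l_J}=mc_J/u$. Form a code as follows:

- If $l_J<0$, omit $J$. Then $|c_Jg_J|\le u/m$.
- If $2^{l_J}>(n|J|)^\tau$, delete $J$.
- Otherwise retain $J$, with $\widetilde g_J$ within $2^{-l_J}$ of $g_J$. Then $c_J|g_J-\widetilde g_J|\le u/m$.

Each $t$ lies in at most $m$ intervals. So for $t\notin E$, the function $F$ differs by at most $u$ from $(u/m)\sum_{J\text{ retained}}2^{l_J}\mathbf 1_J\widetilde g_J$. Consequently,

$$
\{F>3u\}\subset S\cup\{t\in E\},\qquad S\subset\{F>u\}.
$$

Put

$$
M_J(u)=\mathbf 1\{u\le mc_J\}\min\big\{n|J|,\ (mc_J/u)^{1/\tau}\big\}.
$$

This equals $2^{l_J/\tau}$ for a retained interval and $n|J|\ge1$ for a deleted one. Hence the code costs at most $H\sum_JM_J(u)$, and $|E|\le n^{-1}\sum_JM_J(u)$. Now (11) yields

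$$
Q(F>3u)\le\frac2{\kappa n}\#\{i:F(i,T_i)>u\}+\frac{3H}{\kappa n}\sum_JM_J(u). \tag{12}
$$

**Step 4: summing the levels.** Let $u_J=mc_J(n|J|)^{-\tau}$. In the sum $\sum_uuM_J(u)$, the terms with $u<u_J$ total at most $2u_Jn|J|$. At most $1+\log_2n$ other terms are nonzero, and each is at most $u_Jn|J|$ because $\tau\le1$. Since $u_Jn|J|=nmc_J\lambda_J$, we obtain

$$
\sum_J\sum_{u\in2^{\mathbb Z}}uM_J(u)\le Cn(\log n)^2.
$$

For every real $y$, we have $y_+\le\sum_{u\in2^{\mathbb Z}}u\mathbf 1\{y>u\}\le2y_+$. Multiplying (12) by $u$ and summing therefore gives

$$
\frac13Q(F_+)\le\frac4{\kappa n}\sum_iF_+(i,T_i)+CH(\log n)^2.
$$

As $B\ge12/\kappa$, substitution in (10) completes the proof. $\square$

### A.5 Proofs of Theorem 4.2 and Corollary 4.3

**Theorem 4.2.** For large $n$, the event of Theorem 4.1 implies $\widehat d\le d$. Then $\tau_{\widehat d}\ge\tau_d$, and so

$$
\widehat{\mathcal R}_{\tau_d}(\widehat w)\le\widehat{\mathcal R}_{\tau_{\widehat d}}(\widehat w)\le\Lambda_n.
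$$

Also $h_{\min}\ge\Lambda_n^2/n$ for large $n$.

Take $\theta$ from Lemma 3.2, so that $\theta\tau_d=\alpha/\bar d$. With $b=\min\{h,n^{-\rho/\gamma}\}$, the bound in Proposition 3.1 is at most $C\Delta_h$, where

$$
\Delta_h=\Lambda_n\big\{(nh)^{-\alpha/\bar d}+n^{-\rho}\big\}.
$$

This tends to zero uniformly over $h\ge h_{\min}$. Applying the proposition with $f=1$ shows that the denominator $D$ of (2) is at least $1/2$.

Next apply it to a constant multiple of $f^*-\mu(t)$. With $\mu_n(u)=\widehat{\mathbb P}_{\boldsymbol X}(f^*(\cdot,u))$, this gives

$$
D\{\widehat\mu_h(t)-\mu(t)\}=\sum_i\widehat w_iK_{t,h}(T_i)\varepsilon_i+\int K_{t,h}(\mu_n-\mu)+\int K_{t,h}\{\mu-\mu(t)\}+O(\Delta_h).
$$

The last integral is $O(h^s)$ by the moment conditions on the kernel.

For the middle term, both $\mu_n$ and $\mu$ are Hölder of order $\min(\gamma,1)$. Hoeffding's inequality on a grid of mesh $n^{-1/\min(\gamma,1)}$ gives $\|\mu_n-\mu\|_\infty\le Cv(1)$ with probability at least $1-n^{-2}$.

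For the noise term, condition on all $(\boldsymbol X_i,T_i)$, which fixes $\widehat w$. Intervals select at most $n^2$ nonempty index sets. So, with probability at least $1-2n^{-2}$, every interval $I$ satisfies

$$
\Big|\sum_{T_i\in I}\widehat w_i\varepsilon_i\Big|\le\sigma\Big(8\log n\sum_{T_i\in I}\widehat w_i^2\Big)^{1/2}.
$$

For $I\subset I_{t,h}$, the cap and (7) bound the right side by $10\sigma\sqrt B\,h\,v(h)$. By (9), the noise term is then at most $20C_K\sigma\sqrt B\,v(h)$ for all $t$ and $h$. Dividing by $D$ proves (4). $\square$

**Corollary 4.3.** In case 1, substitute into (4), using $s\ge\gamma$ and $(nh)^{-\alpha/\bar d}\le n^{-\rho}$.

In case 2, $\alpha/\bar d>1/2$ gives $C\Lambda_n(nh)^{-\alpha/\bar d}\le v(h)$ for all $h\ge h_{\min}$ and large $n$. Let $h_*$ be the largest candidate bandwidth with

$$
C\{h^s+v(1)+\Lambda_nn^{-\rho}\}\le v(h).
$$

For large $n$, this inequality holds at the smallest candidate and fails at $1/2$, so both $h_*$ and $2h_*$ are candidates.

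For every candidate $h\le h_*$, the error is at most $(C_1+2)v(h)$. Hence $\widehat h\ge h_*$, and

$$
\|\widehat\mu_{\widehat h}-\mu\|_\infty\le3(C_1+2)v(h_*).
$$

Let $h_0=(\log n/n)^{1/(2s+1)}$. If $2h_*\ge h_0$, then $v(2h_*)\le h_0^s$. Otherwise, maximality of $h_*$ gives $v(2h_*)\le C\{h_0^s+\Lambda_nn^{-\rho}\}$. Either way, (5) follows.

Finally, (6) states that $\rho>s/(2s+1)$. Because $s\ge\gamma$, it also implies $\alpha>\bar d/2$. $\square$

### A.6 Proof of Theorem 4.4

We compare two mixtures that perturb the treatment and outcome laws together (Robins et al., 2009), using priors with matching moments (see Zeng et al., 2024). A sequential correction makes the ADRF constant.

**Cells.** Fix $\rho_1$ with $(d/\alpha+1/\gamma)^{-1}<\rho_1<\rho'$. Take

$$
e_n=cn^{-\rho_1},\qquad b\asymp n^{-\rho_1/\gamma},\qquad M\asymp n^{d\rho_1/\alpha}.
$$

Here $1/b$ is an integer, and $M$ is a multiple of a fixed integer $R$, chosen so that $M^{-R/4}\le1/n$ for large $n$.

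Let $\boldsymbol X$ be uniform on $4M$ points with separation of order $n^{-\rho_1/\alpha}$. Split the points into four families of size $M$. For family $j\in\{0,1,2,3\}$, partition the circle $[0,1)$ at the points $b(\mathbb Z+j/4)$.

A *cell* is a pair $(\boldsymbol x,J)$, where $J$ is an interval of the partition for the family of $\boldsymbol x$. Since $nb/M$ decays polynomially, we can fix an integer $m$ with $n(nb/M)^m\to0$.

**Laws.** Choose a smooth $\phi\ge0$ supported in $[0,1/2]$ with $\sum_{j\in\mathbb Z}\phi(u-j/4)=1$. Let $\chi=1$ on $[0,1/2]$ and $\chi=-1$ on $(1/2,1)$. Give each cell parameters $A\in[0,1/2]$ and $V\in[-1,1]$. On that cell, let $(T,Y)$ have conditional density

$$
\tfrac12\{1+A\chi(u)+y\,e_nV\phi(u)\},\qquad y\in\{-1,1\},
$$

where $u\in[0,1)$ is the relative position of $t$ in $J$.

Overlap holds with $\kappa=1/2$, and the noise is $1$-sub-Gaussian. Every cell has probability $b/(4M)$, whatever the parameters. The response surface is $f^*=e_n\phi(u)V/(1+A)$. Extend it in $\boldsymbol x$ by disjoint smooth bumps. For small $c$, its Hölder norms are at most $L/3$.

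Let $S_J$ be the average of $V/(1+A)$ over the $M$ cells with interval $J$. Then $4\mu(t)/e_n$ is a convex combination of four of the numbers $S_J$.

**Matching moments.** For $z\in[-1,1]$, define a prior $\Pi_z$ as follows. Draw $N\sim\mathrm{Binomial}(m+1,1/2)$ and an independent sign $\zeta$ with mean $z$. Set $A=N/(2m+2)$ and $V=\zeta(-1)^N$.

Since $\mathbb E[(-1)^NN^j]=0$ for $j\le m$, the moments of $(A,V)$ of degree at most $m$ do not depend on $z$. In contrast, the identity $1/(1+A)=\int_0^1y^A\,dy$ gives

$$
\mathbb E\frac V{1+A}=zc_m,\qquad c_m=2^{-m-1}\int_0^1\big(1-y^{1/(2m+2)}\big)^{m+1}dy>0.
$$

**Sequential correction.** Put $c_*=c_m/R$. We build two priors, one with target $c_*$ and one with target $-c_*$.

For each $J$, divide its cells into $R$ equal groups. In group $i$, draw the parameters independently from $\Pi_{z_i}$ and multiply each $V$ by $M^{-(i-1)/4}$. The group's contribution to $S_J$ then has conditional mean $z_ic_*M^{-(i-1)/4}$. Choose $z_i$ so that this mean equals the gap to the target left by the earlier groups, clipping $z_i$ to $[-1,1]$ if necessary.

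By Hoeffding's inequality, the contribution of group $i$ is within $c_*M^{-i/4}$ of its mean, except with probability at most $2e^{-c\sqrt M}$. Take a union bound over all groups and intervals. With probability tending to one, no clipping occurs and every $S_J$ is within $1/n$ of its target.

**Indistinguishability.** The probability that some cell contains more than $m$ observations is at most $n(nb/M)^m\to0$. Outside this event, the likelihood is a product over cells of polynomials of degree at most $m$ in $(A,V)$. Integrate out the groups in reverse order. By moment matching, the result does not depend on the $z_i$. The total variation distance between the two mixtures therefore tends to zero.

Condition each prior on the event that every $S_J$ is within $1/n$ of its target, and replace $f^*$ by $f^*-\mu\pm c_*e_n/4$. The new laws belong to $\mathcal P$. The replacement changes $f^*$ by at most $e_n/n$, so it changes the law of the sample by at most $e_n$ in total variation. The distance between the mixtures thus still tends to zero.

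Their ADRFs are the constants $\pm c_*e_n/4$, which differ by more than $2n^{-\rho'}$ for large $n$. An estimator with error below $n^{-\rho'}$ would identify the mixture. Under at least one of the two mixtures, it must therefore fail with probability at least $1/2-o(1)$. $\square$
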